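# Conditional Learnability of Compact Classes of Finite-Alphabet Processes Is Σ¹₂-Complete for Every Nontrivial Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of stochastic processes is *conditionally learnable* if one algorithm drives the excess next-step risk to zero in probability on each of its members. We show that this property is as complex as its definition allows. For every finite alphabet and every bounded loss, either all classes are learnable, or the compact learnable classes form a $\mathbf\Sigma^1_2$-complete set. In the second case, learnability is not characterized by any Borel-measurable dimension, by the absence of Borel-describable infinite trees, or by learnability under every prior. For binary classification on a finite input space with at least two inputs and two hypotheses, completeness holds already for independent observations, both in probability and almost surely. With a third input, it holds for almost sure learning of stationary, not necessarily ergodic, processes.

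## 1 Introduction

For independent and identically distributed data, learning theory can say exactly which classification problems are solvable. Finite VC dimension characterizes uniform learning. When the constants may depend on the distribution, the attainable rates in the realizable case are determined by the presence or absence of certain infinite trees [Bousquet et al., 2021]. Such theorems replace a search over all algorithms by a structural property, and they supply an obstruction whenever learning fails.

When the data come from a stochastic process, a natural goal is *conditional risk minimization*: after every observation, choose a hypothesis that is nearly optimal for the next one, given the past. Zimin and Lampert [2017] defined learnability for this problem and set out to understand which classes of processes are learnable. They found two sufficient conditions, based on the discrepancies between conditional distributions at different times. A necessary and sufficient condition remained open.

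In this work we prove that no condition of the familiar kinds exists. The definition says that *there is* a learner that succeeds on *every* process in the class. For compact classes over a finite alphabet, and any bounded loss for which some class is unlearnable, we show that every statement with this quantifier pattern can be encoded as a question of learnability. It follows that failure of learning cannot always be witnessed by a Borel-checkable obstruction, finite or infinite.

The hard classes are small by the usual measures. Each is a union of two learnable classes, each can be learned under every prior, and the number of their $n$-step marginals grows as slowly as we wish. In binary classification they can consist of independent observations, and they can all have the same pairwise discrepancies.

## 2 Related work

Kuznetsov and Mohri [2015] bound the conditional risk at a fixed time in terms of a discrepancy. Zimin and Lampert [2017] obtain learnability from convergent discrepancies, or from suitable upper bounds on them, called M-bounds. Their later work [2018] weakens the assumptions and introduces $\varepsilon$-learnability. These conditions are sufficient only.

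Exact characterizations are known for other notions of success. D. Ryabko [2011] describes the classes whose entire future can be predicted in total variation. Closest to our setting, Noguchi [2015] shows that next-step probabilities can be estimated *almost surely* exactly when the class is eventually generated by countably many conditioning rules. His condition is preserved under unions, and we will see that learnability in probability is not. Time-averaged notions are studied by Dawid and Tewari [2020], Hanneke [2021] and Blanchard et al. [2026]. For the class of all stationary ergodic binary processes, next-step probabilities can be estimated in probability [Morvai et al., 1997], but not almost surely [B. Ryabko, 1988, Györfi et al., 1998].

Ben-David et al. [2019] and Lechner and Ben-David [2023] rule out dimensions of finite character for certain i.i.d. problems. For learning in the limit one expects an infinite obstruction in any case, so a stronger form of impossibility is needed. We follow Todorčević and Vidnyánszky [2021], who used $\mathbf\Sigma^1_2$-completeness to exclude such obstructions for Borel graph colorings. An earlier complete problem involving pointwise convergence is due to Becker [1987].

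Several of our tools are classical. Lemma 3 combines Choquet's capacitability argument with a separation argument in the spirit of Pták [1959]. Inequality (3) is the second-moment bound for a signal at an unknown location [Ingster and Suslina, 2003]. The resets in Theorem 3 adapt the construction of B. Ryabko [1988].

## 3 Learnability and its criteria

### 3.1 The learning problem

Let $\mathcal Z$ be a Polish space, $\mathcal H$ a measurable space of hypotheses, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a measurable loss. The excess risk of $h$ under a distribution $\mu$ is
$$e(h,\mu)=\int\ell(h,z)\,d\mu(z)-\inf_{h'\in\mathcal H}\int\ell(h',z)\,d\mu(z).$$
We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, so that $|e(h,\mu)-e(h,\nu)|\le2\|\mu-\nu\|$.

A process is a probability measure $P$ on sequences $z_1,z_2,\dots$. Let $\mu_n$ be the conditional distribution of $z_{n+1}$ given $z_{1:n}$. The conditional risk is $R_n(h)=\int\ell(h,z)\,d\mu_n(z)$, and the pairwise discrepancies are $d_{i,j}=\sup_h|R_i(h)-R_j(h)|$. A learner is a sequence of measurable maps $h_n=h_n(z_{1:n})$. A randomized learner may also use an independent random seed.

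**Definition 1 (Learnability; Zimin and Lampert, 2017).** A learner *learns* $P$ if $e(h_n,\mu_n)\to0$ in $P$-probability. A class is *learnable* if a single learner, called a *limit learner*, learns all its members. *Almost sure learnability* is defined in the same way with almost sure convergence.

Outer probability is understood if the excess risk is not measurable. This never occurs for the processes constructed below.

**Definition 2 (Conflict and bridge).** Distributions $q_0,q_1$ *conflict* if their *gap*
$$c=\inf_{h\in\mathcal H}\max\{e(h,q_0),e(h,q_1)\}$$
is positive. A *bridge* for this pair is a distribution that conflicts with neither of them.

**Example.** *When predicting a bit, the point masses at 0 and 1 conflict under both the 0-1 loss and the squared loss. Under the 0-1 loss, the fair coin is a bridge. Under the squared loss with predictions in $[0,1]$, there is no bridge.*

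### 3.2 Criteria for learnability

Give processes the weak topology. The nonempty compact classes, with the Hausdorff topology, form a Polish space $\mathcal K$. For finite $\mathcal Z$, a compact class is specified by its sets of $n$-step marginals. Write $\mathbb N=\{0,1,\dots\}$ and $\mathbb X=\{0,1\}^{\mathbb N}$.

**Definition 3.** A subset of a Polish space is $\mathbf\Sigma^1_2$ if it has the form $\{u:\exists x\,\forall w\ \Phi(u,x,w)\}$, where $x,w$ range over Polish spaces and $\Phi$ is a Borel condition. Complements of such sets are $\mathbf\Pi^1_2$. A set is $\mathbf\Sigma^1_2$*-hard* if every $\mathbf\Sigma^1_2$ subset of $\mathbb X$ is its preimage under a continuous map. It is *complete* if it is also $\mathbf\Sigma^1_2$.

Some $\mathbf\Sigma^1_2$ subsets of $\mathbb X$ are not $\mathbf\Pi^1_2$ [Kechris, 1995, §37]. Hence a hard property of classes is not equivalent to any condition of the form
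$$\forall v\ \exists w\ \ \Phi(\mathcal C,v,w),\qquad \Phi\text{ Borel}.\tag{1}$$
For finite $\mathcal Z$, this form includes the following criteria:

- A Borel-measurable dimension of $\mathcal C$ is finite, or a sequence of Borel-measurable complexities tends to zero.
- $\mathcal C$ has no infinite tree, or other obstruction, of a Borel-describable kind.
- For every prior on $\mathcal C$, some learner learns almost every process.

**Example.** *A class of deterministic bit sequences is learnable under the 0-1 loss exactly when it is countable. For a compact class, this means that its prefix tree contains no perfect subtree. This criterion has the form (1).*

**Lemma 1.**

1. *If $\mathcal Z$ is finite and no two distributions conflict, then every class is almost surely learnable.*
2. *If $\mathcal H$ is finite and some pair conflicts, then some conflicting pair has a bridge.*
3. *If $\mathcal Z$ is finite, then the learnable classes and the almost surely learnable classes form $\mathbf\Sigma^1_2$ subsets of $\mathcal K$.*

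All proofs are in the supplementary material at the end.

## 4 Contribution

### 4.1 General case

**Theorem 1.** *Let $q_0,q_1$ conflict with gap $c$, and let $g:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. For every $\mathbf\Sigma^1_2$ set $A\subseteq\mathbb X$ there is a continuous map $u\mapsto\mathcal C_u$ from $\mathbb X$ to $\mathcal K$ with the following properties.*

1. *If $u\in A$, then $\mathcal C_u$ is learnable. Moreover, one estimator satisfies $\|\hat\mu_n-\mu_n\|\to0$ in probability on every process in $\mathcal C_u$. If $q_0,q_1$ have a bridge, then $\mathcal C_u$ is almost surely learnable.*
2. *If $u\notin A$, then for every randomized learner there is $P\in\mathcal C_u$ under which*
$$\limsup_{n\to\infty}\mathbb P[e(h_n,\mu_n)\ge c]\ge\tfrac14.$$
3. *For every $u$:*
   - *(a) $\mathcal C_u$ is the union of two compact learnable classes;*
   - *(b) for every prior on $\mathcal C_u$, some learner learns almost every process;*
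   - *(c) the processes in $\mathcal C_u$ induce at most $g(n)$ distributions of $z_{1:n}$.*

The distance between parts 1 and 2 makes the result insensitive to the exact definition. It also gives hardness of estimating the next-step distribution in probability, and of $\varepsilon$-learnability, that is, $\mathbb P[e(h_n,\mu_n)>\varepsilon]\to0$, for each $0<\varepsilon<c$.

For finite $\mathcal Z$ we may restrict learners to a countable set $\mathcal H_0\subseteq\mathcal H$ whose loss vectors are dense among those of $\mathcal H$. Learners then form the Polish space $\mathcal H_0^{\mathcal Z^*}$.

**Corollary 1.** *Let $\mathcal Z$ be finite, and suppose that some class is not learnable. Then:*

1. *The compact learnable classes form a $\mathbf\Sigma^1_2$-complete set. No criterion of the form (1) describes them.*
2. *No everywhere defined map from $\mathcal K$ to learners with a $\mathbf\Sigma^1_2$ graph, and in particular no Borel map, returns a limit learner for every learnable class.*

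*If some conflicting pair has a bridge, for instance if $\mathcal H$ is finite, both statements also hold for almost sure learnability.*

The second statement covers any Borel recipe that inspects the class and then chooses a prior, a minimax rule, or weights for empirical risk minimization.

### 4.2 Independent case

By *binary classification* we mean that $\mathcal Z=\mathcal X\times\{0,1\}$ with $\mathcal X$ finite, that $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two elements, and that $\ell$ is the 0-1 loss. Here distribution drift alone produces the full complexity.

**Theorem 2.** *Consider binary classification with $|\mathcal X|\ge2$, and let $A,g$ be as in Theorem 1. There is a continuous map $u\mapsto\mathcal C_u$ into compact classes of processes with independent observations such that $\mathcal C_u$ is almost surely learnable for $u\in A$, and parts 2 and 3 of Theorem 1 hold with $c=1$.*

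*Furthermore, the set of risk sequences $(R_n)_n$ of the processes in $\mathcal C_u$, and hence the set of their discrepancy arrays, does not depend on $u$.*

We can also say how far from computable a limit learner may have to be. Call a compact class *computable* if its $n$-step marginals form a finite list of rational vectors, computable from $n$. The lightface $\Delta^1_2$ subsets of $\mathbb N$ include the halting problem and all hyperarithmetic sets [Moschovakis, 2009].

**Corollary 2.** *In the setting of Theorem 2, every computable learnable class has a $\Delta^1_2$ limit learner. For each fixed $\Delta^1_2$ oracle, some computable learnable class of independent processes has no limit learner computable from that oracle.*

### 4.3 Stationary case

For almost sure convergence, stationarity does not remove the difficulty.

**Theorem 3.** *For binary classification with $|\mathcal X|\ge3$, the almost surely learnable compact classes of stationary processes form a $\mathbf\Sigma^1_2$-complete set. The processes are not required to be ergodic.*

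## 5 Encoding a set by trees

Let $I$ be the set of finite sequences of natural numbers, which we call *nodes*. A *tree* is a set of nodes that contains the empty node and is closed under initial segments. A *branch* is a sequence $w\in\mathbb N^{\mathbb N}$ all of whose initial segments $w|k$ lie in the tree. Inequalities between sequences of equal length are coordinatewise. A tree $S$ is *monotone* if $s\in S$ and $s'\ge s$ imply $s'\in S$.

**Lemma 2.** *For every $\mathbf\Sigma^1_2$ set $A\subseteq\mathbb X$ there are monotone trees $S^u_x$, indexed by $u,x\in\mathbb X$, such that:*

1. *For each node $s$, whether $s\in S^u_x$ depends on finitely many coordinates of $u$ and $x$.*
2. *$u\in A$ if and only if some $S^u_x$ has no branch.*
3. *For every $u$ and strictly increasing $f\in\mathbb N^{\mathbb N}$, there is $x$ such that all branches $w$ of $S^u_x$ satisfy $w\ge f$.*

The processes will show nodes to the learner and ask for a binary answer. Nodes that follow an infinite path require the answer 0. Random nodes that are likely to lie in $S^u_x$, whichever $x$ is chosen, require the answer 1. If some $S^u_x$ has no branch, membership in that tree answers both kinds of question correctly in the limit.

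The converse is harder, because a learner need not commit to any $x$. It could try to spread its errors thinly over many nodes. The next lemma prevents this. Call $B\subseteq I$ a *bar* if it contains an initial segment of every $w\in\mathbb N^{\mathbb N}$.

**Lemma 3.** *Let $u\notin A$, let $B$ be a bar, and let $\eta>0$. There is a finitely supported distribution $\lambda$ on $B$, with rational weights, such that*
$$\lambda(S^u_x)\ge1-\eta\qquad\text{for every }x\in\mathbb X.$$

## 6 Encoding trees by processes

Two difficulties remain. The learner is evaluated at every step, so showing it a node must not itself cause a large excess risk. It also has unlimited memory, so earlier questions must not reveal which kind of question comes next. We solve the first by transmitting nodes through vanishing perturbations, and the second by hiding each question among many accidental ones.

Let $p$ be a bridge for $q_0,q_1$ if one exists, and let $p=q_0$ otherwise. Time is divided into *blocks* $m=1,2,\dots$. Block $m$ contains $L_m$ *slots*, each made of $k_m$ signal positions followed by one *answer position*.

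**Signals.** Let $I_m$ be the set of nodes whose length and entries are at most $m$, in a fixed order. Let $\Lambda_m$ be the finite set of distributions on $I_m$ whose weights are multiples of $1/m!$. A *signal* is a vector $\xi\in\{0,1\}^{I_m}$. If $\xi\ne0$, its node $s(\xi)$ is the first $s$ with $\xi_s=1$.

For $\lambda\in\Lambda_m$, let $\tilde\lambda$ be the distribution of a signal with independent coordinates and
$$\mathbb P[\xi_s=1]=\frac{\lambda(s)}{\lambda\{s':s'\text{ is not before }s\}},\qquad 0/0:=0.$$
Under $\tilde\lambda$, the signal is nonzero and $s(\xi)$ has distribution $\lambda$.

Choose distinct numbers $t_\xi\in(0,1)$, including one for $\xi=0$, and put
$$p_{m,\xi}=\Big(1-\frac1{2m}\Big)p+\frac1{2m}\big(t_\xi q_0+(1-t_\xi)q_1\big),\qquad G_\xi=p_{m,\xi}^{\otimes k_m}.$$
Since $q_0\ne q_1$, the distributions $p_{m,\xi}$ give distinct probabilities to some fixed event. By the law of large numbers, we can choose $k_m$ and a decoder $D_m$ on $\mathcal Z^{k_m}$ with
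$$G_\xi[D_m\ne\xi]\le2^{-m}\qquad\text{for all }\xi.\tag{2}$$

**Tests.** A slot is either *idle*, with distribution $G_0\otimes p_{m,0}$, or carries one of the following tests:

- a *negative test* $\xi\ne0$, with distribution $G_\xi\otimes q_0$;
- a *positive test* $\lambda\in\Lambda_m$, with distribution $\big(\sum_\xi\tilde\lambda(\xi)G_\xi\big)\otimes q_1$.

These finitely many distributions have densities bounded by some integer $M_m$ relative to an idle slot. Set $L_m=4^mM_m$, and make all slots independent.

Suppose a fixed test is placed in a uniformly random slot of an otherwise idle block. The density of the block relative to an idle block is an average of $L_m$ independent variables with mean 1 and variance at most $M_m$. Therefore
$$\|\text{law of the block}-\text{law of an idle block}\|\le\tfrac12\sqrt{M_m/L_m}\le2^{-m}.\tag{3}$$

**Schedules.** A *schedule* $\sigma$ places at most one test in each block. Number the slots consecutively, and let $N_r$ be the number of ways to fill the first $r$ slots. Before slot $r$, insert enough independent filler observations from $p$ that the slot starts at a time $n$ with $g(n)\ge N_r$. Fillers belong to the block of the following slot. Each schedule now defines a process $P_\sigma$. Nothing so far depends on $u$.

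**Definition 4 (Admissible schedule).** A schedule, with finitely or infinitely many tests, is *admissible for $u$* if one of the following holds:

- All tests are negative, and the node of each is a proper initial segment of the node of the next.
- All tests are positive, and the $j$-th test $\lambda^j$ satisfies $\lambda^j(S^u_x)\ge1-2^{-j}$ for every $x$.

We set $\mathcal C_u=\{P_\sigma:\sigma\text{ is admissible for }u\}$.

**Lemma 4.** *The map $u\mapsto\mathcal C_u$ is continuous from $\mathbb X$ to $\mathcal K$ and satisfies part 3(c) of Theorem 1.*

Given $S\subseteq I$ and a schedule, put $\pi_j=\mathbb I[s(\xi)\in S]$ if the $j$-th test is the negative test $\xi$. Put $\pi_j=\lambda(I\setminus S)$ if it is the positive test $\lambda$. We say that $S$ *fits* the schedule if $\sum_j\pi_j<\infty$.

**Lemma 5.** *For every $S\subseteq I$ there are an estimator and a learner with the following property. Whenever $S$ fits $\sigma$, the learner learns $P_\sigma$ and $\|\hat\mu_n-\mu_n\|\to0$ in probability. If $p$ is a bridge, the learner learns $P_\sigma$ almost surely.*

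**Lemma 6.** *If $u\notin A$, then $\mathcal C_u$ satisfies part 2 of Theorem 1.*

## 7 Conclusion

For compact classes over a finite alphabet, conditional learnability with a bounded loss is either trivial or $\mathbf\Sigma^1_2$-complete. The complexity comes from requiring success at every step while letting the speed depend on the process. If a uniform speed is required, learnability says that the minimax excess risk tends to zero, which is a Borel condition. If the risk is averaged over time, our hard classes are learned without looking at the data, because only $O(\log n)$ of the first $n$ slots carry tests.

The results do not exclude equivalent reformulations that themselves search for an infinite object and check it against every process. We also make no hardness claim for almost sure learning without a bridge, or for classes consisting only of stationary ergodic processes.

## Supplementary material

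### A Proofs of the lemmas

**Proof of Lemma 1.** (1) The optimal risk is concave in $\mu$. If two distributions do not conflict, their common near-minimizers show that it is affine on the segment between them. So if no pair conflicts, each $e(h,\cdot)$ is affine and nonnegative. This gives $e(h,\mu)\le|\mathcal Z|\,e(h,\mathrm{unif})$ for every $\mu$. A minimizing sequence for the uniform distribution therefore learns every process.

(2) Let $q_t=(1-t)q_0+tq_1$ join a conflicting pair. The sets $\{t:e(h,q_t)=0\}$ are finitely many closed intervals that cover $[0,1]$. Let $t<1$ be the largest point that shares an interval with $0$. Some interval contains $[t,t']$ for a $t'>t$. Then $q_0$ and $q_{t'}$ conflict, and $q_t$ is a bridge.

(3) Replacing $h_n$ by a member of $\mathcal H_0$ whose loss vector is within $1/n$ does not affect convergence. The conditions $\mathbb E_P\,e(h_n,\mu_n)\to0$ and $\mathbb E_P\sup_{k\ge n}e(h_k,\mu_k)\to0$ express the two modes of learning. Both are Borel in the pair consisting of the learner and $P$. The relation $P\in\mathcal C$ is closed. Thus Definition 1 has the form required by Definition 3. ∎

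**Proof of Lemma 2.** Every Polish space is Borel isomorphic to a Borel subset of $\mathbb X$, and every analytic set is the projection of a closed set along $\mathbb N^{\mathbb N}$ [Kechris, 1995, §§14–15]. Hence there is a closed $F\subseteq\mathbb X\times\mathbb X\times\mathbb N^{\mathbb N}$ with
$$u\in A\iff\exists x\ \forall b\ \ (u,x,b)\notin F.$$

Let $T^u_x$ contain the empty node and every node $s$, of length $k$, for which some $(u',x',b)\in F$ satisfies $u'|k=u|k$, $x'|k=x|k$ and $b|k\le s$. This is a monotone tree. If $(u,x,b)\in F$, then $b$ is a branch. Conversely, let $w$ be a branch. The witnesses for the nodes $w|k$ have a convergent subsequence, because each coordinate is eventually bounded. Its limit is a point $(u,x,b)\in F$. So $u\in A$ exactly when some $T^u_x$ has no branch.

For $y\in\mathbb X$, let $y_0<y_1<\cdots$ be the positions of its ones, a finite or infinite list. Put
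$$U_y=\{s:\ s(i)\ge y_i\text{ whenever }y_i<|s|\}.$$
This is a monotone tree. Its branches are the $w$ with $w(i)\ge y_i$ whenever $y_i$ is defined, so it always has one.

Identify $\mathbb X^2$ with $\mathbb X$ by interleaving, and set $S^u_{(x,y)}=T^u_x\cap U_y$. Part 1 is immediate. The coordinatewise maximum of a branch of $T^u_x$ and a branch of $U_y$ is a branch of both, which gives part 2. For part 3, let $y$ be the indicator of the range of $f$. ∎

**Proof of Lemma 3.** The functions $\chi_s(x)=\mathbb I[s\in S^u_x]$ are continuous on $\mathbb X$. We first show that for every Borel probability measure $\rho$ on $\mathbb X$,
$$\int\chi_s\,d\rho>1-\eta\qquad\text{for some }s\in B.\tag{4}$$

Let $E_s$ be the set of $x$ for which $s$ extends to a branch of $S^u_x$. It is analytic and hence $\rho$-measurable. Since $u\notin A$, we have $E_\emptyset=\mathbb X$. By monotonicity, the sets $E_{sk}$, for the one-step extensions $sk$ of $s$, increase with $k$ and have union $E_s$. We can therefore choose $w(0),w(1),\dots$ successively so that $\rho(E_{w|k})>1-\eta$ for all $k$. Some initial segment $s$ of $w$ lies in $B$, and $\chi_s=1$ on $E_s$. This proves (4).

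In the Banach space $C(\mathbb X)$, let $V$ be the convex hull of $\{\chi_s:s\in B\}$. Let $W$ be the open convex set of functions everywhere greater than $1-\eta$. If $V$ and $W$ were disjoint, the Hahn–Banach and Riesz theorems would give a nonzero signed measure $\rho$ with $\int v\,d\rho\le\int f\,d\rho$ for all $v\in V$ and $f\in W$. Since $W$ is closed under adding nonnegative functions, $\rho$ is nonnegative. After normalization, it satisfies $\int\chi_s\,d\rho\le1-\eta$ for all $s\in B$, contradicting (4).

So some finite convex combination $\sum_s\lambda(s)\chi_s$ lies in $W$. Since $W$ is open, the weights can be taken rational. ∎

**Proof of Lemma 4.** Schedules form a countable product of finite sets. The map $\sigma\mapsto P_\sigma$ is continuous, because each marginal depends on finitely many blocks.

Truncate a schedule by making all blocks after the $m$-th idle. A schedule is admissible exactly when all its truncations are. The admissible schedules therefore form a compact set, which contains the idle schedule. By Lemma 2(1), the set of admissible truncations at level $m$ depends on finitely many coordinates of $u$. Hence the set of admissible schedules, and its image $\mathcal C_u$, depend continuously on $u$.

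Finally, if $r\ge1$ slots have started by time $n$, there are at most $N_r\le g(n)$ distributions of $z_{1:n}$. Before the first slot there is only one. ∎

**Proof of Lemma 5.** At an answer position of block $m$, apply $D_m$ to the preceding $k_m$ observations. If the result is $\xi\ne0$, estimate $q_1$ when $s(\xi)\in S$ and $q_0$ otherwise. In all other cases, and at all other positions, estimate $p$. The learner outputs a fixed $1/m$-optimal hypothesis for the estimate. If $p$ is a bridge, choose the hypotheses for $q_0$ and $q_1$ to be $1/m$-optimal for $p$ as well.

At the answer position of a test, the true conditional distribution is $q_0$ or $q_1$. Everywhere else in block $m$, it is $p$ or a mixture of the $p_{m,\xi}$, and so lies within $1/m$ of $p$. By (2), the estimation error can exceed $1/m$ only in two places:

- at the answer position of an idle slot, with probability at most $2^{-m}$;
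- at the answer position of the $j$-th test, with probability at most $2^{-m}+\pi_j$.

Otherwise the excess risk is at most $3/m$. This proves both convergences in probability.

With a bridge, the excess risk is at most $3/m$ in the first case too. The probabilities in the second case are summable, since each block has at most one test. The Borel–Cantelli lemma gives almost sure convergence. ∎

**Proof of Lemma 6.** Fix a randomized learner.

*Step 1: its response to a first test.* For a nonzero signal $\xi$ of block $m$, consider the following experiment. Pick a slot of that block uniformly at random. Make all earlier slots idle, including those of earlier blocks, and draw the signal positions of the chosen slot from $G_\xi$. Let $h$ be the hypothesis that the learner outputs for the answer position. Define
$$\alpha_m(\xi)=\mathbb P[e(h,q_0)\ge c],\qquad\beta_m(s)=\max_{\xi:\,s(\xi)=s}\alpha_m(\xi).$$
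Each $\beta_m(s)$ is defined for all large $m$. By a diagonal argument there is an infinite set $\mathcal M$ of blocks along which $\beta_m(s)\to\beta(s)$ for every node $s$. Put $B=\{s:\beta(s)\le1/2\}$.

*Step 2: choosing the tests.* We find blocks $4\le m_1<m_2<\cdots$ and an admissible list of tests with the following property. If test $j$ is placed in a uniformly random slot of block $m_j$, and all earlier slots are idle, then the excess risk at its answer position is at least $c$ with probability at least $3/8$.

Suppose first that $B$ is not a bar, and take $w$ with no initial segment in $B$. For each $j$, every sufficiently large $m\in\mathcal M$ has a signal $\xi$ with $s(\xi)=w|j$ and $\alpha_m(\xi)\ge1/2$. Use these signals as negative tests, in increasing blocks.

Suppose instead that $B$ is a bar. Lemma 3 with $\eta=2^{-j}$ gives a distribution $\lambda^j$ on $B$ that is allowed as the $j$-th positive test. For all sufficiently large $m\in\mathcal M$, we have $\lambda^j\in\Lambda_m$ and $\beta_m\le5/8$ on its support. Hence
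$$\sum_\xi\tilde\lambda^j(\xi)\,\alpha_m(\xi)\le\sum_s\lambda^j(s)\,\beta_m(s)\le\tfrac58.$$
With probability at least $3/8$ we thus have $e(h,q_0)<c$, which forces $e(h,q_1)\ge c$. Use these positive tests, in increasing blocks.

*Step 3: running all tests in one process.* Place test $j$ in slot $J_j$ of block $m_j$, where the $J_j$ are independent and uniform. Every value of $J=(J_j)_j$ gives an admissible schedule. Let $\phi_j(J)$ be the probability, under that schedule, that the excess risk at the answer position of test $j$ is at least $c$.

After averaging over $J$, the blocks are still independent. By (3), the joint law of the blocks before $m_j$ is within $\sum_{m\ge4}2^{-m}=1/8$ of their idle law. They are also independent of $J_j$, of block $m_j$ and of the learner's seed. Step 2 therefore gives
$$\mathbb E\,\phi_j(J)\ge\tfrac38-\tfrac18=\tfrac14\qquad\text{for all }j.$$
By the reverse Fatou lemma, $\mathbb E\limsup_j\phi_j(J)\ge1/4$. Some fixed $J$ thus has $\limsup_j\phi_j(J)\ge1/4$, and its process belongs to $\mathcal C_u$. ∎

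### B Proofs of the theorems

**Proof of Theorem 1.** Lemmas 4 and 6 give continuity, part 2 and part 3(c).

Each tree $S^u_x$ fits every schedule with finitely many tests and every admissible positive schedule. The nodes of an infinite admissible negative schedule determine a sequence $w(\sigma)\in\mathbb N^{\mathbb N}$. The tree fits this schedule unless $w(\sigma)$ is one of its branches. If $u\in A$, choose $x$ such that $S^u_x$ has no branch. Lemma 5 then gives part 1.

The negative and the positive admissible schedules form two compact sets. They are fitted by $S=\emptyset$ and $S=I$ respectively, which gives 3(a).

For 3(b), lift the prior to a probability measure $\Pi$ on admissible schedules. This is possible because $\sigma\mapsto P_\sigma$ is a continuous surjection between compact metric spaces. Choose a strictly increasing $f$ such that
$$\Pi\{\sigma:\ w(\sigma)\text{ is defined and }w(\sigma)(i)\ge f(i)\}\le2^{-i}\qquad\text{for all }i.$$
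The schedules with $w(\sigma)\ge f$ then have measure zero. The tree given by Lemma 2(3) fits all other admissible schedules, and Lemma 5 applies. ∎

**Proof of Theorem 2.** Choose an input $a_0$ and hypotheses $h^0,h^1$ with $h^b(a_0)=b$. Let $a_1$ be another input. Let $\nu_i$ be the distribution with input $a_i$ and a fair random label. Put $p=(\nu_0+\nu_1)/2$, and let $q_b$ be the point mass at $(a_0,b)$. The pair $q_0,q_1$ has gap 1.

We change only the transmission of signals. Set $k_m=|I_m|$ and $G_\xi=\bigotimes_{s\in I_m}\nu_{\xi_s}$ for $\xi\ne0$. An idle slot has distribution $p^{\otimes(k_m+1)}$. Test densities are bounded by $M_m=2^{k_m+2}$, so (3) holds. The proofs of Lemmas 4 and 6 apply unchanged. Since $\tilde\lambda$ is a product distribution, so is $\sum_\xi\tilde\lambda(\xi)G_\xi$. All observations are therefore independent.

Outside the answer positions of tests, every hypothesis has risk $1/2$. In a test, the inputs reveal $\xi$ exactly. Given $S$, let the learner output $h^1$ at an answer position if the preceding inputs spell a nonzero signal with node in $S$, and $h^0$ in all other cases. Its excess risk can be nonzero only at a test, and at test $j$ this has probability $\pi_j$. It therefore learns almost surely every schedule that $S$ fits. The proof of Theorem 1 now gives almost sure learnability for $u\in A$, as well as 3(a) and 3(b).

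The risk sequence of $P_\sigma$ is deterministic and depends only on the locations of the tests and their common sign. For every $u$, each choice of at most one slot per block occurs with both signs. For positive tests, use the point mass at the empty node. For the $j$-th negative test, use the node consisting of $j$ zeros. So the set of risk sequences does not depend on $u$. ∎

**Proof of Theorem 3.** Start from the classes of Theorem 2. Let $\nu_2$ be the distribution with a third input and a fair random label. Given $P\in\mathcal C_u$, draw $Y_1,Y_2,\dots$ from $P$ once, and let $\mu_n$ denote the conditional distributions of this sequence.

Independently, mark each integer time as a *reset* with probability $1/2$. Let $r_t$ be the time since the last reset, so that $r_t=0$ at a reset. At a reset, emit a fresh sample from $\nu_2$. At other times, emit $Y_{r_t}$. The law $\bar P$ of the observations at times $t\ge1$ is stationary. It depends continuously on $P$, since $r_0$ has a fixed geometric distribution. Hence $\bar{\mathcal C}_u=\{\bar P:P\in\mathcal C_u\}$ is compact and continuous in $u$.

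Let $E$ be an event of positive probability that fixes $r_0,\dots,r_\tau$, with $r_\tau=0$, and also fixes $Y_{1:K}$, where $K=\max(r_0,\dots,r_\tau)$. Put $n(t)=\max(r_\tau,\dots,r_t)$, which tends to infinity almost surely. Once $n(t)\ge K$, the next-step distribution given $E$ and the observed past is
$$\tfrac12\nu_2+\tfrac12\kappa_t,\qquad\kappa_t=\begin{cases}\delta_{Y_{r_t+1}},&r_t<n(t),\\ \mu_{n(t)},&r_t=n(t).\end{cases}$$
The excess risk of $h$ under this distribution is $e(h,\kappa_t)/2$.

By the theorem of Blackwell and Dubins [1962], if $Q'\ll Q$, then the total variation distance between their conditional distributions of the future tends to zero $Q'$-almost surely. Apply this to the law of the observations given $E$ and to $\bar P$. It follows that, almost surely on $E$,
$$\text{the excess risk of }\bar h_t\text{ under }\bar P\text{ tends to }0\iff e(\bar h_t,\kappa_t)\to0.\tag{5}$$

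If $u\in A$, let $(h_n)$ learn $\mathcal C_u$ almost surely. Wait for the first observed reset $\tau\ge1$. When $r_t<n(t)$, the point $Y_{r_t+1}$ has already been seen, and we output a hypothesis optimal for it. When $r_t=n(t)$, we output $h_{n(t)}(Y_{1:n(t)})$. Countably many events $E$ with this choice of $\tau$ cover the sample space up to a null set. By (5), this learner learns $\bar{\mathcal C}_u$ almost surely.

Conversely, suppose $(\bar h_t)$ learns $\bar{\mathcal C}_u$ almost surely. Apply (5) with $\tau=0$ and $E=\{r_0=0\}$. Use the resets and their labels as a random seed, and let $t_n$ be the first time with $r_t=n$. Then $h_n=\bar h_{t_n}$ depends only on the seed and $Y_{1:n}$, and $\kappa_{t_n}=\mu_n$. This randomized learner learns $\mathcal C_u$, so $u\in A$ by Theorem 2.

This proves hardness. Stationarity is a closed condition, so Lemma 1(3) gives completeness. ∎

### C Proofs of the corollaries

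**Proof of Corollary 1.** Lemma 1(1) provides a conflicting pair. Theorem 1 gives hardness, and Lemma 1(3) gives completeness.

Suppose a map $\Psi$ as in part 2 existed. Then $\mathcal C$ would be learnable exactly when every learner $L$ satisfies
$$(\mathcal C,L)\notin\operatorname{graph}\Psi\quad\text{or}\quad L\text{ learns every }P\in\mathcal C.$$
The class $\mathbf\Pi^1_2$ is closed under finite unions and universal quantification over Polish spaces. Learnability would thus be $\mathbf\Pi^1_2$, contradicting hardness. With a bridge, the same arguments apply to almost sure learnability. Lemma 1(2) supplies a bridge for finite $\mathcal H$. ∎

**Proof of Corollary 2.** For a computable class, membership of a process is arithmetical, so the limit learners form a lightface $\Pi^1_1$ set. Every nonempty such set has a $\Delta^1_2$ member, by the Novikov–Kondo–Addison theorem [Moschovakis, 2009, §4E].

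For the second statement, take $A\subseteq\mathbb N$ that is lightface $\Sigma^1_2$ but not $\Delta^1_2$. By the effective normal form, $i\in A$ exactly when, for some $x\in\mathbb X$, a certain tree has no branch, where membership of $s$ in that tree is decidable from $i$, $s$ and the first $|s|$ bits of $x$. Taking the monotone closure preserves decidability and, by König's lemma, the absence of branches. Intersecting with $U_y$ gives decidable trees as in Lemma 2. The construction of Theorem 2, with $g(n)=n+1$, then produces classes $\mathcal C_i$ that are computable uniformly in $i$ and learnable exactly for $i\in A$.

Suppose every learnable $\mathcal C_i$ had a limit learner computable from a fixed $\Delta^1_2$ oracle $O$. Then $i\in A$ would hold exactly when some program with oracle $O$ computes a learner that learns every $P\in\mathcal C_i$. This condition is $\Pi^1_1$ relative to $O$, and hence $\Delta^1_2$. That contradicts the choice of $A$. ∎
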